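# Convergence of Learning by Imitation in Poisson and Large Fixed-Size LUPI Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the lowest unique positive integer (LUPI) game, a prize goes to the smallest number picked by exactly one player. Mohlin, Östling and Wang (2012) assert that, with a Poisson number of players, proportional imitation of past winners converges to Nash equilibrium because the game is strictly stable. I show that the game is in general not stable, and I prove a stronger convergence result with a new Lyapunov function. The result holds for every Poisson mean, every finite range of numbers, and all positive prizes that weakly decrease in the winning number, so it also covers lowest unique bid auctions. The replicator dynamic converges to equilibrium from every interior state, and the imitation process, without auxiliary noise, converges to it almost surely. In Poisson LUPI I obtain an explicit polynomial rate, and show that convergence to a nearby point survives sufficiently small noise and sufficiently narrow similarity windows. Finally, suppose there are exactly $N$ players and at least $N$ numbers, with $N$ sufficiently large. Then LUPI has a unique symmetric equilibrium, and both the replicator dynamic and the noise-free imitation process converge to it from every interior state.

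JEL CLASSIFICATION: C72, C73, D44.

KEYWORDS: Imitation; Replicator dynamic; Lyapunov function; Stochastic approximation; Poisson game; Lowest unique bid auction.

## 1 Introduction

Many contests publish the winning entry and little else. A newcomer can then do little more than copy what has won before. It is not obvious that a population of such imitators settles down. Copying a successful action crowds it, success moves elsewhere, and the imitators might chase it forever.

This paper studies the question in the LUPI game, where players pick integers between 1 and $K$ and the smallest number picked exactly once wins. Mohlin, Östling and Wang (2012), henceforth MÖW, explain field and laboratory play by *global proportional imitation* (GPI), under which numbers are chosen in proportion to their accumulated reinforcements. Their main theoretical result, Proposition 8, concerns a Poisson number of players. It states that the replicator dynamic converges to the Nash equilibrium from every interior state, and that the stochastic GPI process does so almost surely.

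That result faces two difficulties. Its proof requires the game to be strictly stable, which is false in general (Proposition 1 below). Moreover, the stochastic approximation adds a constant $c>0$ to every reinforcement, and with this constant the equilibrium is not a rest point.

I prove convergence by a different route and extend it in three directions.

First, the prize may be any positive, weakly decreasing function of the winning number, and the stochastic process is treated directly at $c=0$, so its limit is exactly the equilibrium (Proposition 2). The key observation is that the probability that $k$ wins is the drop, at $k$, in the probability that no winner has yet been found. Squared deviations from equilibrium therefore telescope, which yields a global Lyapunov function.

Second, in Poisson LUPI the convergence has an explicit rate (Proposition 3). Convergence to a nearby point also holds for small $c>0$ and for similarity windows of width close to one (Proposition 4).

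Third, the Poisson assumption can be dropped in large games. With exactly $N$ players, $N$ above an absolute threshold and $K\ge N$, the symmetric equilibrium of LUPI is unique and imitation converges to it (Proposition 5). I do not compute the threshold.

The closest earlier work is MÖW and its published successor (Mohlin, Östling and Wang, 2020). The latter derives a version of the replicator dynamic for winner-takes-all games but, to my knowledge, supports global convergence in LUPI only by simulation. Pigolotti et al. (2012) simulate the replicator dynamic in the Poisson game, and Houba, van der Laan and Veldhuizen (2011) do so in an auction with entry. Uniqueness of the Poisson equilibrium is due to Östling et al. (2011) for LUPI and to Mohlin, Östling and Wang (2015) for the auction. For fixed $N$, Baek and Bernhardsson (2010) compute equilibria with up to twelve players. MÖW's Proposition 10 asserts uniqueness for fixed $N$, but it rests on the same stability argument. I know of no earlier valid proof of uniqueness for large $N$, or of global convergence in either model.

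Several tools are borrowed. Adding storage functions along a feedback loop is a standard idea in control theory (Willems, 1972; Arcak and Sontag, 2006), and Pigolotti et al. (2012) use a telescoping sum at the equilibrium itself. Martingale arguments that keep reinforcement learning away from the boundary appear in Beggs (2005) and Hopkins and Posch (2005). The fixed $N$ proof combines analytic de-Poissonization (Jacquet and Szpankowski, 1998) with upper and lower bounds in the spirit of the small-gain theorem of Angeli and Sontag (2003).

## 2 The LUPI Game

Until Section 3.5 the number of players is Poisson with mean $n>0$. Each player picks one number in $\{1,\dots,K\}$, where $K\ge2$. If $k$ is the lowest number picked exactly once, the player who picked it earns $v_k$. Everyone else earns zero. Throughout,
$$v_1\ge v_2\ge\dots\ge v_K>0 .$$
LUPI is the case $v_k\equiv1$. In a lowest unique bid auction with one bid per player, $v_k$ is the value of the object minus the $k$th bid level.

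If $p$ is the population average strategy, the *state* is $x=np$. It lies in $X=\{x\ge0:\sum_kx_k=n\}$, and it is *interior* if all its coordinates are positive. Define
$$h(u)=ue^{-u},\qquad q(u)=1-h(u),\qquad z(u)=\frac{q'(u)}{q(u)}=\frac{u-1}{e^u-u},\qquad \phi(u)=\log(e^u-u).$$
The probability that none of $1,\dots,k$ wins is $S_k=\prod_{i\le k}q(x_i)$, with $S_0=1$. The probability $w_k$ that $k$ wins and the expected payoff $\pi_k$ satisfy
$$w_k=S_{k-1}-S_k,\qquad \pi_k=v_ke^{-x_k}S_{k-1},\qquad x_k\pi_k=v_kw_k. \tag{1}$$
The average payoff $\bar\pi=\sum_kp_k\pi_k$ is bounded away from zero on $X$.

A state $x^*$ is an equilibrium if $\pi_k(x^*)\le\bar\pi(x^*)$ for all $k$, with equality when $x_k^*>0$. One exists because payoffs are continuous. In LUPI the equilibrium is interior and satisfies $x^*_{k+1}=\phi(x_k^*)<x_k^*$ (Östling et al., 2011). With decreasing prizes it may lie on the boundary.

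### 2.1 Failure of Strict Stability

A game is *stable* if $(x-x')\cdot(\pi(x)-\pi(x'))\le0$ for all states $x,x'$ (Hofbauer and Sandholm, 2009). MÖW deduce strict stability from their Lemma 1, according to which a matrix with distinct negative eigenvalues is negative definite. The matrix with rows $(-1,0)$ and $(4,-2)$, tested at the vector $(1,1)$, contradicts that lemma. The conclusion fails as well.

**Proposition 1** *For all sufficiently large $K$ and $n$, the Poisson LUPI game is not stable.*

**Proof.** By (1),
$$u\cdot D\pi(x)u=\sum_k\pi_ku_k\Big(\sum_{j<k}z(x_j)u_j-u_k\Big).$$
Write $q=q(2)$ and $z=z(2)>0$. Since $q(1+z)^2=1+e^{-4}/q>1$, there is $\sigma\in(1,1+z)$ with $q\sigma^2>1$. Set $x_k=2$ and $u_k=\sigma^k$ for $k\le M$. Set $x_{M+1}=n-2M$ and $u_{M+1}=-\sum_{k\le M}u_k$, and let all other coordinates be zero.

For $k\le M$ the $k$th term of the sum is
$$e^{-2}q^{k-1}\sigma^{2k}\Big(\frac{z(1-\sigma^{1-k})}{\sigma-1}-1\Big),$$
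which tends to $+\infty$ with $k$. Fix $M$ so that these terms have a positive sum. The remaining term tends to zero as $n\to\infty$. For large $n$ and any $K>M$, stability therefore fails at $x'=x+\epsilon u$ with $\epsilon$ small. Q.E.D.

### 2.2 Probability Matching Away from Equilibrium

Let
$$m_k(x)=x_k\pi_k(x)/\bar\pi(x),\qquad g(x)=m(x)-x,\qquad \chi(u)=2e^u-u .$$
In LUPI, $m/n$ is the distribution of the winning number given that there is one. Thus $g$ measures the departure from the probability matching property that MÖW observe at equilibrium. Note that $\sum_km_k=n$, that $m(x^*)=x^*$, and that $\chi>0$ and $\chi'\ge1$ on $[0,\infty)$.

**Lemma 1** *Let $x^*$ be an equilibrium, let $x$ be interior, and put $y=x-x^*$. Then*
$$\sum_k\frac{y_k+g_k}{v_k}\Big(\chi(x_k)-\chi(x_k^*)+\frac{\chi(x_k)}{x_k}\,g_k\Big)\le0. \tag{2}$$

**Proof.** Put $R_k=S_k/\bar\pi$. By (1), at every state,
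$$v_k(R_{k-1}-R_k)=m_k,\qquad v_k(R_{k-1}+R_k)=\frac{\pi_k}{\bar\pi}\chi(x_k).$$
Let $s_k=R_k(x)-R_k(x^*)$. The numbers $v_k(s_{k-1}-s_k)=m_k(x)-x_k^*$ sum to zero. With $v_{K+1}=0$, summation by parts gives
$$\sum_{k=1}^Kv_k(s_{k-1}^2-s_k^2)=\sum_{k=1}^Kv_k\big[(s_{k-1}-s_0)^2-(s_k-s_0)^2\big]=-\sum_{k=1}^K(v_k-v_{k+1})(s_k-s_0)^2\le0 .$$
The $k$th term on the left equals
$$\frac{m_k(x)-x_k^*}{v_k}\Big(\frac{\pi_k(x)}{\bar\pi(x)}\chi(x_k)-\frac{\pi_k(x^*)}{\bar\pi(x^*)}\chi(x_k^*)\Big).$$
If $x_k^*>0$, the ratio $\pi_k(x^*)/\bar\pi(x^*)$ equals one. If $x_k^*=0$, it is at most one and $m_k(x)-x_k^*\ge0$. In either case, replacing the ratio by one does not increase the term. Substituting $m_k(x)-x_k^*=y_k+g_k$ and $\pi_k(x)/\bar\pi(x)=1+g_k/x_k$ gives (2). Q.E.D.

The terms of (2) that are linear in $g$ form a gradient. For $a\in X$ and interior $x$, define
$$V_a(x)=\sum_k\frac1{v_k}\int_{a_k}^{x_k}\Big(\chi(u)-\chi(a_k)+(u-a_k)\frac{\chi(u)}u\Big)du .$$
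The integrand has the sign of $u-a_k$, so $V_a\ge0$. Since $\chi(u)/u-2/u$ is entire,
$$\partial_kV_a(x)=-\frac{2a_k}{v_kx_k}+\big(\text{a smooth function of }(x_k,a_k)\in[0,n]^2\big). \tag{3}$$

**Lemma 2** *If $x^*$ is an equilibrium, then $\nabla V_{x^*}(x)\cdot g(x)\le-\|x-x^*\|^2/v_1$ for every interior $x$.*

**Proof.** Multiplying out (2) gives
$$\nabla V_{x^*}\cdot g\le-\sum_k\frac1{v_k}\Big(y_k\big(\chi(x_k)-\chi(x_k^*)\big)+\frac{\chi(x_k)}{x_k}g_k^2\Big).$$
Now use $\chi>0$, $\chi'\ge1$ and $v_k\le v_1$. Q.E.D.

## 3 Learning Theory

### 3.1 Global Proportional Imitation

The agents share a vector of attractions $A(t)$, with $A(0)$ fixed and strictly positive. Write $|\cdot|$ for the sum of the coordinates of a nonnegative vector. Attractions and choices follow
$$A(t+1)=A(t)+r(t),\qquad x(t)=nA(t)/|A(t)| .$$
Call this an *imitation process with mean reinforcement* $\rho$ if the vectors $r(t)$ are nonnegative and uniformly bounded, and the conditional mean of $r(t)$ given the past is $\rho(x(t))$. The map $\rho:X\to\mathbb R^K_+$ is assumed to be $C^1$. The associated dynamic is
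$$\dot x=F_\rho(x):=n\rho(x)-|\rho(x)|\,x . \tag{4}$$
It preserves the interior, since $\dot x_k\ge-|\rho|x_k$.

Under GPI, $r_k(t)=v_k\mathbf 1\{k\text{ wins in round }t\}+c$. For $c=0$ the mean reinforcement is $\rho^0_k=x_k\pi_k$, and (4) is the replicator dynamic
$$\dot x_k=nx_k(\pi_k-\bar\pi)=n\bar\pi\,g_k . \tag{5}$$

### 3.2 Stochastic Approximation

Let $\gamma_t=1/|A(t)|$. Bounded reinforcements imply $\sum_t\gamma_t=\infty$. The next lemma needs no lower bound on reinforcements, and it does not use the Poisson assumption.

**Lemma 3** *Let $f$ be a linear combination of a $C^2$ function on $X$ and the functions $\log x_k$. For any imitation process with mean reinforcement $\rho$, the sequence*
$$f(x(t))-\sum_{s<t}\gamma_s\,\nabla f(x(s))\cdot F_\rho(x(s))$$
*converges almost surely to a finite limit.*

**Proof.** Since $r_k$ is bounded and $A_k(t)\ge A_k(0)>0$, there is a constant $C$ with
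$$\Big(\frac{r_k(t)}{A_k(t)}\Big)^2\le C\Big(\frac1{A_k(t)}-\frac1{A_k(t+1)}\Big).$$
Hence, with $\mu_t=\max_kr_k(t)/A_k(t)$, the sum $\sum_t\mu_t^2$ is bounded by a deterministic constant. Also $|r|/|A|\le\mu_t$.

Put $Z_t=\gamma_t\nabla f(x(t))\cdot(nr(t)-|r(t)|x(t))$. We have
$$x(t+1)-x(t)=\frac{nr-|r|x}{|A|+|r|},\qquad \log\frac{x_k(t+1)}{x_k(t)}=\log\Big(1+\frac{r_k}{A_k}\Big)-\log\Big(1+\frac{|r|}{|A|}\Big). \tag{6}$$
Apply Taylor's formula, using the first identity for the $C^2$ part of $f$ and the second for the logarithms. This gives $f(x(t+1))-f(x(t))=Z_t+O(\mu_t^2)$ and $Z_t=O(\mu_t)$, with deterministic constants.

The conditional mean of $Z_t$ is $\gamma_t\nabla f\cdot F_\rho$. The partial sums of the centered $Z_t$ form an $L^2$-bounded martingale, so they converge. The remainders are summable. Q.E.D.

**Lemma 4** *Suppose that $a\in X$, $\kappa>0$, and $\nabla V_a\cdot F_\rho\le-\kappa\|x-a\|^2$ on the interior. Then every interior solution of (4) converges to $a$, and every imitation process with mean reinforcement $\rho$ converges to $a$ almost surely.*

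**Proof.** Along a solution, $V_a\ge0$ implies $\int_0^\infty\|x-a\|^2dt<\infty$. The solution is Lipschitz in time, so it converges to $a$.

By (3), Lemma 3 applies to $V_a$, so $\sum_t\gamma_t\|x(t)-a\|^2<\infty$ almost surely. Hence $\liminf\|x(t)-a\|=0$. By (6), step $t$ has length at most $C\gamma_t$. Each passage from distance at least $2\epsilon$ to distance below $\epsilon$ therefore adds at least $\epsilon^3/C$ to the sum. For every $\epsilon>0$ there are only finitely many such passages, so $x(t)\to a$. Q.E.D.

### 3.3 Convergence in the Poisson Game

**Proposition 2** *Let $n>0$, $K\ge2$ and $v_1\ge\dots\ge v_K>0$. The Poisson game has a unique equilibrium $x^*$. The replicator dynamic (5) converges to $x^*$ from every interior state. For all strictly positive initial attractions, the GPI process with $c=0$ converges to $x^*$ almost surely.*

**Proof.** Let $x^*$ be any equilibrium. Lemma 2 and (5) give
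$$\nabla V_{x^*}\cdot F_{\rho^0}\le-\kappa\|x-x^*\|^2,\qquad \kappa=\frac n{v_1}\min_X\bar\pi>0. \tag{7}$$
Lemma 4 gives both convergence statements. A solution has only one limit, so the equilibrium is unique. Q.E.D.

Inequality (2) also bounds the speed of learning.

**Proposition 3** *In Poisson LUPI, let $\alpha=\frac12\min\{1,x_K^*\}$. Interior solutions of (5) converge exponentially fast. For every $\beta\in(0,\alpha)$, the GPI process with $c=0$ satisfies $\|x(t)-x^*\|=o(t^{-\beta})$ almost surely.*

**Proof.** Let $J=Dg(x^*)$, acting on the tangent space $\{u:\sum_ku_k=0\}$. Put $\omega_k=\chi(x_k^*)/x_k^*$ and $\sigma_k=\chi'(x_k^*)/\omega_k$. Since $2\chi'\ge\chi$, we have $\sigma_k\ge x_k^*/2\ge\alpha$. The second-order part of (2) at $x^*$ is
$$\sum_k\omega_k\big(u_k+(Ju)_k\big)\big(\sigma_ku_k+(Ju)_k\big)\le0 .$$
With $u'=Ju+\alpha u$, the product of the two brackets equals
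$$(1+\sigma_k-2\alpha)u_ku_k'+(u_k')^2+(1-\alpha)(\sigma_k-\alpha)u_k^2 .$$
The last two terms are nonnegative. Hence $(u,Ju)\le-\alpha(u,u)$ in the inner product with the positive weights $\omega_k(1+\sigma_k-2\alpha)$. With Proposition 2, this proves exponential convergence.

For the process, the martingale strong law gives $|A(t)|/t\to n\bar\pi(x^*)$. By (5) and (6), $Y_t=t^\beta(x(t)-x^*)$ satisfies
$$Y_{t+1}=B_tY_t+\epsilon_t,\qquad B_t=I+\frac{J+\beta I+o(1)}t,\qquad \epsilon_t=(t+1)^\beta\big(\gamma_t\xi_t+O(\gamma_t^2)\big),$$
where the $\xi_t$ are bounded martingale differences. Since $\beta<1/2$, the series $\sum_t\epsilon_t$ converges almost surely.

Put $\tilde Y_t=Y_t+\sum_{s\ge t}\epsilon_s$. Then $\tilde Y_{t+1}=B_t\tilde Y_t+o(1/t)$. In the weighted norm, $\|B_t\|\le1-(\alpha-\beta)/(2t)$ for large $t$. Thus $\tilde Y_t\to0$, and so $Y_t\to0$. Q.E.D.

### 3.4 Noise and Similarity-Based Imitation

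**Proposition 4** *Fix a Poisson game as in Proposition 2 whose equilibrium is interior, such as LUPI. There are $\varepsilon_0,C>0$ with the following property. If $\rho:X\to\mathbb R_+^K$ satisfies $\varepsilon:=\|\rho-\rho^0\|_{C^1}\le\varepsilon_0$, then (4) has an interior rest point $\hat x$ with $\|\hat x-x^*\|\le C\varepsilon$. Every interior solution of (4) converges to $\hat x$, and every imitation process with mean reinforcement $\rho$ converges to $\hat x$ almost surely.*

**Proof.** Write $F=F_{\rho^0}$, and let $H$ be the Hessian of $V_{x^*}$ at $x^*$. By (7), $u\cdot H\,DF(x^*)u\le-\kappa\|u\|^2$ on the tangent space, so $DF(x^*)$ is invertible there. The implicit function theorem gives a zero $\hat x$ of $F_\rho$ within $C\varepsilon$ of $x^*$.

Both $\nabla V_{\hat x}$ and $F_\rho$ vanish at $\hat x$. On a small fixed ball $U$ around $x^*$, and for small $\varepsilon$, their derivatives are uniformly close to $H$ and $DF(x^*)$. Integrating along the segment from $\hat x$ to $x$ gives $\nabla V_{\hat x}\cdot F_\rho\le-\frac\kappa2\|x-\hat x\|^2$ on $U$.

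Outside $U$, the singular term in (3) must be controlled. Since $F_k/x_k$ is bounded, $(\nabla V_{\hat x}-\nabla V_{x^*})\cdot F\le C\varepsilon$ on the whole interior. On the face $x_k=0$ we have $\rho_k-\rho_k^0=\rho_k\ge0$. The $C^1$ bound therefore gives $(F_\rho-F)_k\ge-C\varepsilon x_k$ on $X$. Together with $\|F_\rho-F\|\le C\varepsilon$ and (3), this yields $\nabla V_{\hat x}\cdot(F_\rho-F)\le C\varepsilon$. Hence
$$\nabla V_{\hat x}\cdot F_\rho\le-\kappa\|x-x^*\|^2+C\varepsilon .$$
For small $\varepsilon$, the right side is below a negative constant outside $U$. Lemma 4 now applies with $a=\hat x$. Q.E.D.

In LUPI, Proposition 4 covers MÖW's process with small $c>0$. Its limit is within $O(c)$ of $x^*$. It differs from $x^*$, because the drift at $x^*$ has coordinates $c(n-Kx_k^*)$ and $x^*$ is not uniform.

The proposition also covers MÖW's similarity weights $\Gamma_{kj}\propto\max\{0,1-|j-k|/W\}$ for real $W$ close to one. Reinforcing the neighbors of the winner gives $\rho_k=\sum_j\Gamma_{kj}w_j+c$, while their equation (18) corresponds to $\rho_k=x_k\sum_j\Gamma_{kj}\pi_j$. For such $W$ this proves the convergence part of their Conjecture 2. The limit set is a single point near the equilibrium, though it need not equal the equilibrium.

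### 3.5 Convergence with a Fixed Number of Players

Now let there be exactly $N\ge3$ players, with $v_k\equiv1$, $n=N$ and $x=Np$. The payoff $\pi_k$ is the probability that, among $N-1$ independent draws from $p$, the number $k$ does not occur and no lower number occurs exactly once. The probability that $k$ wins is again $x_k\pi_k$, so GPI with $c=0$ again leads to $\dot x_k=Nx_k(\pi_k-\bar\pi)$. Moreover $\bar\pi\le1/N$, and
$$x_1=0\ \Rightarrow\ \pi_1-\bar\pi\ge1-1/N,\qquad\quad x_{k+1}=0\ \Rightarrow\ \pi_{k+1}-\pi_k\ge p_k^{N-1}. \tag{8}$$
The second implication holds because $k+1$ then wins whenever $k$ would, and also when all opponents pick $k$. A symmetric equilibrium exists by continuity, and (8) shows that it is interior.

**Lemma 5** *There is an absolute constant $N_0$ such that the following holds for $N\ge N_0$ and $K\ge N$. If $\Lambda$ is a compact subset of the interior that is invariant under the replicator flow and contains a symmetric equilibrium $x^*$, then $\Lambda=\{x^*\}$.*

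The proof is in Appendix A.

**Proposition 5** *For $N\ge N_0$ and $K\ge N$, the LUPI game with exactly $N$ players has a unique symmetric equilibrium. The replicator dynamic converges to it from every interior state. For all strictly positive initial attractions, the GPI process with $c=0$ converges to it almost surely.*

**Proof.** Any two symmetric equilibria form a compact invariant set, so Lemma 5 gives uniqueness. For convergence it suffices to show that the limit set is compact, invariant and interior, since we may then adjoin $x^*$ and apply Lemma 5.

The process stays at the same interior state until someone wins, and a win has positive probability there. So infinitely many wins occur almost surely, and $\gamma_t\to0$.

Let $f=\log x_1$, whose drift $\nabla f\cdot F_{\rho^0}$ is $N(\pi_1-\bar\pi)$. By (8), there is $\delta>0$ such that the drift exceeds $\delta$ whenever $f\le\log\delta$. Along a solution this gives $\liminf f\ge\log\delta$. The same holds almost surely for the process, by Lemma 3. Indeed, each excursion below $\log\delta$ ends because $\sum\gamma_t=\infty$, and the depths of the excursions tend to zero because the drift is bounded and $\gamma_t\to0$.

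Once $\liminf x_k>0$ is known, the same argument applies to $f=\log(x_{k+1}/x_k)$, whose drift is $N(\pi_{k+1}-\pi_k)$. By induction, the limit set is interior.

Limit sets of solutions are compact and invariant. For the process, use Benaïm (1999, Proposition 4.1 and Theorem 5.7): if a bounded sequence satisfies $x(t+1)-x(t)=\gamma_t(F(x(t))+U_t)$, with $F$ Lipschitz, $\gamma_t\to0$, $\sum\gamma_t=\infty$ and $\sum\gamma_tU_t$ convergent, then its limit set is compact and invariant under the flow of $F$. The last series converges almost surely by Lemma 3, applied to the coordinate functions. Q.E.D.

## 4 Concluding Discussion

Proportional imitation finds the equilibrium of Poisson LUPI even though the game need not be stable. The property responsible is that numbers are examined in a fixed order, with prizes that do not increase along that order.

Some cases remain open. The threshold $N_0$ produced by the proof is very large, so Proposition 5 should not be read as covering the field or laboratory group sizes. Proposition 4 is perturbative and says nothing about large $c$ or the wide similarity windows that MÖW estimate. Their nonlinear power choice rule is also not treated.

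## Appendix A: Invariant Sets with N Players

This appendix proves Lemma 5. The oscillation of $x_1$ over $\Lambda$ bounds the oscillations of all other coordinates. These in turn bound the oscillation of $x_1$, through the probability that nobody wins. For large $N$ this loop is a contraction.

Put $L=\log N$. The letter $C$ denotes an absolute constant and $\eta$ a quantity of the form $L^C/N$. Both may change between occurrences, and neither depends on $K$ or $\Lambda$. Throughout, $N$ is sufficiently large.

Let $\underline x_k$ and $\bar x_k$ be the minimum and maximum of $x_k$ on $\Lambda$. Then $\Lambda$ lies in the convex set
$$\mathcal B=\{x\in X:\underline x_k\le x_k\le\bar x_k\text{ for all }k\}.$$
Let $S$ be the probability that nobody wins, so that $\bar\pi=(1-S)/N$.

By invariance, a smooth function has zero time derivative wherever it attains its maximum or minimum over $\Lambda$. So $\pi_k=\pi_j$ wherever $x_k/x_j$ is extremal. Wherever $x_1$ is extremal, and also at $x^*$, we have $\pi_1=\bar\pi$. This reads
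$$\psi(x_1)=\frac N{1-S},\qquad\text{where }\psi(u)=(1-u/N)^{-(N-1)}\text{ satisfies }\psi'(u)\ge e^u/2. \tag{9}$$

### A.1 Crude Bounds

**Lemma 6** *Let $b_1=L-L^2/N$ and $k_0=\lfloor N/(100L)\rfloor$. On $\mathcal B$ we have $x_1\ge b_1$, $x_k\ge L-2$ for $k\le k_0$, and $x_k\le300L$ for all $k$.*

**Proof.** It suffices to consider $\Lambda$. By (9), $\underline x_1\ge N(1-e^{-L/N})\ge b_1$. Where $x_k/x_1$ is maximal, $(1-p_1)^{N-1}=\pi_k\le(1-p_k)^{N-1}$. Hence $x_k\le x_1$ on $\Lambda$.

I show by induction on $k\le k_0$ that $x_k/x_1\ge1-1/b_1$ on $\Lambda$, which implies $x_k\ge L-2$. Consider a point where $x_k/x_1$ is minimal. Given that no opponent picks $k$, the probability that exactly one picks $i<k$ is at most $se^{-(1-2/N)s}$, where $s=x_i/(1-p_k)\ge L-2$. This is at most $8L/N$. A union bound gives
$$(1-p_1)^{N-1}=\pi_k\ge0.92\,(1-p_k)^{N-1}.$$
Thus $x_1-x_k\le1$ at that point, which completes the induction.

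Finally, $N\ge k_0x_1/2$ gives $x_1\le300L$. Q.E.D.

### A.2 Comparison with the Poisson Game

For an entire function $f$, let $\mathcal I[f]$ be $N!/N^N$ times the coefficient of $\zeta^N$ in $e^{N\zeta}f(\zeta)$. Then $\mathcal I[1]=\mathcal I[\zeta]=1$. Define
$$Q_k=\prod_{i\le k}q(x_i),\qquad P_k(\zeta)=\prod_{i\le k}\frac{q(x_i\zeta)}{q(x_i)},\qquad \langle f\rangle_k=\mathcal I[fP_k].$$
The multinomial formula gives
$$\pi_k=Q_{k-1}\langle\zeta e^{-x_k\zeta}\rangle_{k-1},\qquad S=Q_K\langle1\rangle_K. \tag{10}$$
Below, $\partial_i$ denotes the derivative of these formulas with respect to $x_i$, with $N$ held fixed.

Fix $a\ge1$ and put $\delta=L^{-a-2}$. Call $x\in\mathcal B$ *$k$-regular* if $\sum_{i\le k}h(x_i)\le L^a$. Say that $f$ has *size* $B$ if $|f|\le B$ on the disc $|\zeta-1|\le\delta$ and $|f|\le Be^{L^2}$ on the unit circle. Constants in this subsection may depend on $a$, which will take only two absolute values.

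**Lemma 7** *If $x$ is $k$-regular and $f$ is a fixed entire function of size $B$, then*
$$|\langle f\rangle_k-f(1)|\le\eta B,\qquad |\partial_i\langle f\rangle_k|\le\eta Be^{-x_i}\quad(i\le k).$$

**Proof.** On the disc, Lemma 6 gives $|q(x_i\zeta)|\ge1/2$ and $|z(x_i\zeta)|\le CLe^{-x_i}$. Hence $|P_k'/P_k|\le CL^{a+1}$, and so $|P_k|\le2$. The derivative $\partial_iP_k=P_k\,(\zeta z(x_i\zeta)-z(x_i))$ is bounded there by $CLe^{-x_i}$, and it vanishes at $\zeta=1$.

Now consider the *far arc*, where $|\zeta|=1$ and $|\zeta-1|\ge\delta/2$. Write
$$Q_k\,e^{N(\zeta-1)}P_k(\zeta)=\prod_{i\le k}e^{-x_i}(e^{x_i\zeta}-x_i\zeta)\prod_{i>k}e^{x_i(\zeta-1)}.$$
Each factor has nonnegative Taylor coefficients with sum at most one, so its modulus is at most one. By Lemma 6, each factor with $i\le k_0$ has modulus at most $e^{-\delta^2/8}+8L/N\le e^{-\delta^2/10}$. Applying $\partial_i$ to $P_k$ replaces one factor by a quantity bounded by $C$. Also $Q_k\ge e^{-2L^a}$. Thus both $e^{N(\zeta-1)}P_k$ and $e^{N(\zeta-1)}\partial_iP_k$ are bounded by $e^{-\sqrt N}$ on the far arc.

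Let $G$ be $fP_k$ or $f\partial_iP_k$, and let $M$ be its bound on the disc, namely $2B$ or $CLBe^{-x_i}$. Put $\tilde G=G-G(1)-G'(1)(\zeta-1)$. The formulas of Cauchy and Stirling give
$$|\mathcal I[G]-G(1)|=|\mathcal I[\tilde G]|\le C\sqrt N\int_{|\zeta|=1}\big|e^{N(\zeta-1)}\tilde G(\zeta)\big|\,|d\zeta| .$$
On the circle, $|e^{N(\zeta-1)}|=e^{-N|\zeta-1|^2/2}$. Where $|\zeta-1|\le\delta/2$, Cauchy's estimates give $|\tilde G|\le2M|\zeta-1|^2/\delta^2$, so this part contributes at most $CM/(N\delta^2)$. The far arc contributes at most
$$C\sqrt N\big(Be^{L^2-\sqrt N}+M\delta^{-1}e^{-N\delta^2/8}\big).$$
This is smaller still, because $e^{-x_i}\ge N^{-300}$. Q.E.D.

In the Poisson game, $\pi_{k+1}=\pi_k$ means $x_{k+1}=\phi(x_k)$. The fixed $N$ counterpart uses
$$\Phi(u,\theta)=\phi(u)+\theta uh(u).$$

**Lemma 8** *For $k<K$ there is a real function $\theta_k(x_1,\dots,x_{k+1})$, smooth near the $(k-1)$-regular points, such that at those points $\pi_{k+1}=\pi_k$ if and only if $x_{k+1}=\Phi(x_k,\theta_k)$. At those points,*
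$$|\theta_k|,\ |\partial_k\theta_k|,\ |\partial_{k+1}\theta_k|\le\eta,\qquad |\partial_i\theta_k|\le\eta e^{-x_i}\quad(i<k).$$

**Proof.** Write $u=x_k$ and $u'=x_{k+1}$, and define
$$f_1(\zeta)=\zeta e^{-(u+u')(\zeta-1)}\,\frac{e^{u\zeta}-u\zeta-e^{\phi(u)\zeta}}{u^2},$$
$$f_2(\zeta)=\zeta^2e^{-(u+u')(\zeta-1)}e^{-u}\int_0^1e^{(s\phi(u)+(1-s)u')\zeta}\,ds .$$
By (10),
$$e^{u+u'}(\pi_{k+1}-\pi_k)/Q_{k-1}=u^2\langle f_1\rangle_{k-1}+(\phi(u)-u')\,e^u\langle f_2\rangle_{k-1}.$$
So take $\theta_k=\langle f_1\rangle_{k-1}/\langle f_2\rangle_{k-1}$.

The fraction in $f_1$ and its $u$-derivative are bounded by $C$ on both the disc and the circle. For $u\le1$ this holds because the numerator is analytic and vanishes to second order at $u=0$. For $u\ge1$, write the numerator as $e^{u\zeta}(1-q(u)^\zeta)-u\zeta$, and use $|1-q(u)^\zeta|\le Cue^{-u}$ and $|z(u)|\le Cue^{-u}$. Hence $f_1$, $\partial_uf_1$ and $\partial_{u'}f_1$ have size $C$. All three vanish at $\zeta=1$.

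In $f_2$, every exponential has a coefficient of $\zeta$ that is at most $CL$ in absolute value, and $\phi'$ is bounded. So $f_2$, $\partial_uf_2$ and $\partial_{u'}f_2$ have size $Cf_2(1)$. Moreover $f_2(1)\ge q(u)/(1+\phi(u))\ge1/(CL)$.

Lemma 7 now gives $\langle f_2\rangle_{k-1}\ge f_2(1)/2$. The stated bounds follow from that lemma and the quotient rule. Q.E.D.

For $0<u\le300L$ and $|\theta|\le\eta$, the function $\Phi$ has three properties.

* **(P1)** $\Phi(u,\theta)/u$ is positive and increasing in both arguments.
* **(P2)** $h(u)/2\le u-\Phi(u,\theta)\le2h(u)$.
* **(P3)** $e^{\Phi(u,\theta)}=e^u-u+E(u,\theta)$, where $|E|\le\eta u$, $|\partial_uE|\le\eta$ and $|\partial_\theta E|\le2u^2$.

For (P1), the inequality $-\log q\ge h+h^2/2$ gives $u\phi'-\phi=uz-\log q\ge u^2e^{-u}/2$. So $(\phi/u)'\ge e^{-u}/2$, which exceeds $|\theta h'|$. Also $\Phi/u\to0$ as $u\to0$. Property (P2) follows from $u-\phi=-\log(1-h)$. Property (P3) follows by differentiating $E=(e^u-u)(e^{\theta uh(u)}-1)$.

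Suppose that all points of $\Lambda$ are $(k-1)$-regular, and let $\underline\theta_k$ and $\bar\theta_k$ be the extreme values of $\theta_k$ on $\Lambda$. Apply Lemma 8 at the points where $x_{k+1}/x_k$ is extremal. By (P1),
$$\frac{\Phi(\underline x_k,\underline\theta_k)}{\underline x_k}\le\frac{x_{k+1}}{x_k}\le\frac{\Phi(\bar x_k,\bar\theta_k)}{\bar x_k}\qquad\text{on }\Lambda. \tag{11}$$

### A.3 Localization

**Lemma 9** *On $\mathcal B$ we have $\sum_kh(x_k)\le L^C$. Furthermore, $e^{\bar x_1}-e^{\underline x_1}\le L^C$, and $\sum_{k>i}\underline x_k\le L^Ce^{\underline x_i}$ for every $i$.*

**Proof.** Take $a=2$, and let $\eta_0$ be the resulting bound on $|\theta_k|$ in Lemma 8. Starting from $b_1$, define $b_{k+1}=\Phi(b_k,-\eta_0)$. By (P2) there is a first index $k_1$ with $b_{k_1}<2$, and $\sum_{k<k_1}h(b_k)\le2L$. By (P3), $e^{b_k}-e^{b_{k+1}}=(1+O(\eta))b_k$. Therefore
$$\sum_{i\le k<k_1}b_k=e^{b_i}+O(L^C)\quad(i<k_1),\qquad\text{and in particular}\quad\sum_{k<k_1}b_k=N+O(L^C). \tag{12}$$
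Each summand is at least 2, so $k_1\le N\le K$.

Suppose that $k<k_1$ and that $\underline x_i\ge b_i$ for all $i\le k$. Since $h$ decreases on $[1,\infty)$, every point of $\Lambda$ is $(k-1)$-regular. Then (11) and (P1) give $x_{k+1}/x_k\ge b_{k+1}/b_k$ on $\Lambda$. By induction,
$$x_k\ge b_kx_1/b_1\ge b_k\qquad\text{on }\Lambda,\text{ for }k\le k_1 .$$
Summing over $k<k_1$ and using (12) gives $\bar x_1\le b_1+\eta$. This proves the second claim.

On $\mathcal B$, (12) gives $\sum_{k\ge k_1}x_k\le L^C$. Since $h(u)\le u$, the first claim follows, and so does the third for $i\ge k_1$. For $i<k_1$, (12) gives
$$\sum_{k>i}\underline x_k\le N-\sum_{k\le i}b_k\le e^{b_i}+L^C ,$$
which completes the third claim. Q.E.D.

### A.4 Proof of Lemma 5

By Lemma 9, there is an absolute value of $a$ for which every point of $\mathcal B$ is $K$-regular. Lemmas 7 and 8 and inequality (11) then apply for all $k$. Put
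$$d_k=\bar x_k-\underline x_k,\qquad D=\sum_kd_k,\qquad H_k=e^{\bar x_k}-e^{\underline x_k}.$$
The aim is to show that $D=0$.

*Step 1: the first coordinate controls the others.* Lemma 8 and the mean value theorem on $\mathcal B$ give
$$\bar\theta_k-\underline\theta_k\le\eta\Big(d_k+d_{k+1}+\sum_{i<k}e^{-\underline x_i}d_i\Big).$$
Multiply by $\underline x_k^2$ and sum over $k$. By $\underline x_k\le300L$ and the last claim of Lemma 9,
$$\sum_{k<K}\underline x_k^2(\bar\theta_k-\underline\theta_k)\le\eta D .$$
By (11), $\bar x_{k+1}\le\Phi(\bar x_k,\bar\theta_k)$ and $\underline x_{k+1}\ge\Phi(\underline x_k,\underline\theta_k)$. So (P3) yields
$$H_{k+1}\le H_k-d_k+\eta d_k+2\underline x_k^2(\bar\theta_k-\underline\theta_k).$$
Summing these inequalities, and using $d_K\le H_K$, we obtain
$$H_j\le H_k+\eta D\quad(k\le j),\qquad\quad \sum_{k\ge j}d_k\le H_j+\eta D. \tag{13}$$
In particular, $D\le2H_1\le L^C$.

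Since $x^*_{k+1}\le\Phi(x_k^*,\bar\theta_k)$, the same computation works with $x^*$ in place of $\bar x$. It gives
$$\sum_k(x_k^*-\underline x_k)\le e^{x_1^*}-e^{\underline x_1}+\eta D. \tag{14}$$

*Step 2: the other coordinates control the first.* By Lemma 8 and (P2), $x_k^*$ decreases in $k$. As $K\ge N$, we have $x_K^*\le1$. At $x^*$, (10) and Lemma 7 give $Q_{K-1}/3\le\pi_K\le1/N$, and hence $S(x^*)\le4/N$.

By (9), $\psi(x_1^*)\le N+5$ and $\psi(\underline x_1)\ge N$, so $e^{x_1^*}-e^{\underline x_1}\le10$. The right side of (14) is therefore at most 11. All states have the same total mass, so on $\mathcal B$,
$$|x_k-x_k^*|\le11\ \text{ for all }k,\qquad \sum_k|x_k-x_k^*|\le22. \tag{15}$$

By (10) and Lemma 7, $|\partial_k\log S|\le C(1+x_k)e^{-x_k}\le C$ on $\mathcal B$. With (15), this gives $S\le C/N$ on $\mathcal B$. By (9), $H_1$ is at most twice the oscillation of $N/(1-S)$ over $\Lambda$. Since $(1+u)e^{-u}$ is decreasing, the mean value theorem gives an absolute constant $C_1$ such that
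$$H_1\le C_1\sum_k(1+\underline x_k)e^{-\underline x_k}d_k. \tag{16}$$

*Step 3: the loop contracts.* Fix an absolute constant $\ell>0$ with $C_1(1+\ell)e^{-\ell}\le1/8$. Let $j$ be the first index with $x_j^*<\ell+11$. By (15), $\underline x_k\ge\ell$ for $k<j$. So (13) and (16) give
$$D/2\le H_1\le D/8+C_1(H_j+\eta D). \tag{17}$$

For $k<j$, (P2) gives $\log(x_k^*/x_{k+1}^*)\le4e^{-x_k^*}$. With (15), it follows that
$$\sum_{k<j}e^{-\bar x_k}\ge T_N:=\frac{e^{-11}}4\log\frac{b_1}{\ell+11},$$
and $T_N\to\infty$ as $N\to\infty$. For $k<j$, (13) gives $d_k\ge e^{-\bar x_k}H_k\ge e^{-\bar x_k}(H_j-\eta D)$. Summing over $k<j$ yields $H_j\le D/T_N+\eta D$.

Substituting into (17),
$$D/2\le\big(1/8+C_1/T_N+\eta\big)D .$$
The bracket is below $1/2$ once $N$ exceeds an absolute constant. Hence $D=0$ and $\Lambda=\{x^*\}$. Q.E.D.
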